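\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\bb}{\mathbf{b}}

\begin{document}

\title{What Must a Risk-Free Bidder Know?\\ Submodular Valuations and Small Items in Sequential Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Narayan, Rayaprolu and Vetta studied the profit that a bidder can guarantee in a sequential auction against an adversary with budget $B$, for the worst valuation in a class. We ask how much the guarantee of a \emph{given} valuation depends on the order of sale, and on the bidder knowing $B$. Suppose the valuation is monotone and submodular, the whole set of items is worth $1$, each item is worth at most $\eps$, and $B\le 1$. We prove that in every fixed order, under first-price or second-price rules, the best guaranteed profit is within $O(\sqrt\eps)$ of $\sup_{0\le q<1}\big(F(q)-\frac{q}{1-q}B\big)$. Here $F(q)$ is the expected value of a set that contains each item independently with probability $q$. A single deterministic strategy, which is told neither the budget nor the order, attains this profit up to $O(\sqrt\eps)$. The bounds do not depend on the number of items, and the rate $\sqrt\eps$ is tight for guarantees that hold with certainty. For fractionally subadditive (XOS) valuations both conclusions fail, however small the items are. An XOS bidder can still secure $(1-\sqrt B)^2-O(\sqrt\eps)$ without knowing $B$, but the corresponding guarantee for subadditive valuations on identical items cannot be secured in this way.
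\end{abstract}

\section{Introduction}\label{s:intro}

How much does a cautious bidder need to know before she enters a sequential auction? We study this question in the model of Narayan, Rayaprolu and Vetta~\cite{NRV}. Items are sold one at a time. Bidder~1 has a valuation $v$, scaled so that all the items together are worth $1$. Her competitors are represented by one adversary, who may spend up to $B$ and wants her profit to be small. Her \emph{risk-free profit} is the largest profit she can be sure of.

The main theorem of~\cite{NRV} concerns the worst valuation in a class. Every fractionally subadditive (XOS) bidder can secure $(1-\sqrt B)^2$ when $B\le1$, and a bidder who values $m$ identical items additively can secure at most $1/\sqrt m$ more. By this measure the additive, submodular and XOS classes are indistinguishable.

A particular bidder may be able to do much better, for instance because some items are substitutes. Two things appear to stand in her way. First, her risk-free profit is defined by backward induction, so it depends on the order in which the items are sold. Second, the sequential strategies of~\cite{NRV} are tuned to $B$, and they can do badly if her estimate of $B$ is wrong. The strategies given there for simultaneous auctions need no such estimate. So what are the order of sale, and knowledge of the budget, worth to her?

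We show that for a submodular bidder whose items are individually small, both are worth almost nothing. Let $F(q)$ be her expected value for a random set that contains each item independently with probability $q$, and put
\begin{equation}\label{eq:Pi}
\Pi(v,B)=\sup_{0\le q<1}\Big(F(q)-\frac{q}{1-q}\,B\Big).
\end{equation}
If every item is worth at most $\eps$ and $B\le 1$, then in every order her risk-free profit lies between $\Pi(v,B)$ and $\Pi(v,B)+O(\sqrt\eps)$. Moreover, one strategy earns $\Pi(v,B)-O(\sqrt\eps)$ for all budgets and all orders at once. In effect, the adversary offers her a random $q$-fraction of the items at the price $\frac{q}{1-q}B$, and she may choose $q$ in hindsight. For additive valuations $F(q)=q$, and \eqref{eq:Pi} is $(1-\sqrt B)^2$. For XOS valuations, by contrast, the order of sale and knowledge of the budget can each be worth a constant, even as $\eps\to0$.

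\subsection{Related Literature}

The closest work is~\cite{NRV}. Besides the XOS bound, it shows that a subadditive bidder with $m$ identical items can secure $t^*(B)-O(1/m)$, where $t^*(B)=\sup_{k\ge1}\big(\frac1{k+1}-\frac Bk\big)$ and $k$ ranges over the integers. Its sequential upper bounds are for particular valuations on identical items. Ours applies to every submodular valuation. Up to a constant factor in the error term, it contains their upper bound for the uniform additive auction as the case $\eps=1/m$.

The order of sale is known to affect equilibrium prices and revenue when a few objects are sold to bidders with budgets; see Beno\^it and Krishna~\cite{BK} and Pitchik~\cite{Pit}. For many equally valuable items, Fikioris et al.~\cite{FKKMT} give a pacing rule with which a bidder who holds a fraction $\rho$ of all the money wins $\rho T-O(\sqrt T)$ of $T$ rounds against any opponent. Their rule does not use the opponent's budget. Their bidder counts wins and has no value for money.

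Our use of random sets comes from the link between bidding games and coin tossing, found by Lazarus et al.~\cite{LLPSU}. Lemma~\ref{lem:fair} below is a version of their argument. When winning bids are paid to a bank, Avni, Henzinger and Ibsen-Jensen~\cite{AHI} proved an equivalence with biased coins for strongly connected mean-payoff games, and noted that it does not hold for reachability games. Avni, Jecker and \v{Z}ikeli\'c~\cite{AJZ} studied such games when one player knows only the distribution of the other's budget.

The function $F$ is the diagonal of the multilinear extension of $v$, whose concavity along nonnegative directions is due to Calinescu et al.~\cite{CCPV}. Our bidding strategy follows the pattern of Blackwell approachability~\cite{Bla}, with a polynomial potential of the kind described in~\cite{CL}. The random sequences in our upper bound are conditionally identically distributed in the sense of Berti, Pratelli and Rigo~\cite{BPR}, although we need no results about that class.

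\subsection{Overview and Results}

Section~\ref{s:model} gives the model and defines the \emph{regret} of a bidder who does not know the budget. Section~\ref{s:example} has two small auctions that show why large items must be excluded, and it evaluates \eqref{eq:Pi} on an example.

Section~\ref{s:submod} contains the main results, for submodular valuations with items worth at most $\eps$. In Section~\ref{ss:lb} we give a strategy that secures $\Pi(v,B)-18\sqrt\eps$ without using the budget or the order. In Section~\ref{ss:ub} we prove that, for $B\le1$, a fully informed bidder can secure no more than $\Pi(v,B)+O(\sqrt\eps)$. This is the harder direction. We use duality to turn it into an inequality for martingales. Section~\ref{ss:tight} shows that the error of the formula, the effect of the order and the regret can each be $\Omega(\sqrt\eps)$.

Section~\ref{s:beyond} treats the larger classes. An XOS bidder can secure $(1-\sqrt B)^2-18\sqrt\eps$ without knowing $B\le 1$, but her regret and the effect of the order can both be at least $\frac1{50}-o(1)$ as $\eps\to0$. For subadditive valuations on identical items, a bidder who does not know $B$ can be forced to fall short of $t^*(B)$ by $\frac1{224}-o(1)$.

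\section{The Model}\label{s:model}

\subsection{Sequential Auctions and Valuation Functions}

Let $I$ be a set of $m$ items. A \emph{valuation} is a monotone function $v:2^I\to[0,1]$ with $v(\emptyset)=0$ and $v(I)=1$. It is
\begin{itemize}
\item \emph{submodular} if the marginal value $v(S\cup\{a\})-v(S)$ of each item $a$ is nonincreasing in $S$;
\item \emph{XOS} if it is a pointwise maximum of finitely many nonnegative additive functions;
\item \emph{subadditive} if $v(S\cup T)\le v(S)+v(T)$ for all $S$ and $T$.
\end{itemize}
Each class is contained in the next. For $0<\eps\le1$, the items are \emph{$\eps$-small} if every marginal value is at most $\eps$. In these classes this just means that $v(\{a\})\le\eps$ for every item $a$. Note that $m$ may be far larger than $1/\eps$.

The items are sold in an order $\sigma=(a_1,\dots,a_m)$ that is fixed in advance. Each goes to the higher of two nonnegative bids, with ties won by Bidder~1, and the bids are then revealed. Our theorems use only that the winner pays an amount between the two bids. They therefore hold for both first-price and second-price auctions. The \emph{profit} of Bidder~1 is the value of the set she wins minus her payments.

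\subsection{Bidding against an Unknown Budget}

An adversary with budget $B$ may never bid more than $B$ minus what he has already paid. A \emph{strategy} $\bb$ of Bidder~1 determines her next bid from the play so far. Let $\pi_\sigma(\bb,B)$ be the infimum of her profit over all plays of $\bb$ that are legal for budget $B$. Her \emph{risk-free profit} is
\[
\pi^*_\sigma(v,B)=\sup_{\bb}\pi_\sigma(\bb,B).
\]
Here she chooses $\bb$ knowing $B$. If she knows only that $B\le1$, the loss she must accept is her \emph{regret}
\[
\Reg_\sigma(v)=\inf_{\bb}\ \sup_{0\le B\le1}\big(\pi^*_\sigma(v,B)-\pi_\sigma(\bb,B)\big).
\]
These guarantees hold with certainty, so randomization cannot improve them. Our lower bounds on regret refer to this notion, and not to the expected profit of a randomized strategy. The \emph{effect of the order} is the supremum of $\pi^*_\sigma(v,B)-\pi^*_\tau(v,B)$ over orders $\sigma,\tau$ and budgets $B\le1$. Table~\ref{tab} lists our bounds.

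\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c|}
\hline
Valuation Class & Effect of the Order & Regret & Guarantee of~\cite{NRV} with $B$ Unknown\\
\hline
Submodular & $\Theta(\sqrt\eps)$ & $\Theta(\sqrt\eps)$ & attainable up to $O(\sqrt\eps)$\\
XOS & $\Theta(1)$ & $\Theta(1)$ & attainable up to $O(\sqrt\eps)$\\
Subadditive (Identical) & none & $\Theta(1)$ & missed by a constant\\
\hline
\end{tabular}
\caption{Worst cases over valuations with $\eps$-small items, for budgets $B\le1$.}\label{tab}
\end{table}

\subsection{Fair Prices}

A \emph{history} is a string $h\in\{0,1\}^t$ with $0\le t\le m$. Its ones mark the set $S_h$ of items that Bidder~1 has won among the first $t$. Let $F_h(q)=\E\,v(S_h\cup R)$, where $R$ contains each unsold item independently with probability $q$. This is a polynomial in $q$. At the empty history it is $F$, and at a history $x$ of length $m$ it is the constant $v(S_x)$. For $t<m$, the \emph{fair price} of the next item at rate $q$ is
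\[
g_h(q)=(1-q)\big(F_{h1}(q)-F_{h0}(q)\big).
\]
Thus $g_h(0)$ is the current marginal value of that item. If the items are $\eps$-small then
\begin{equation}\label{eq:small}
0\le g_h(q)\le(1-q)\eps .
\end{equation}
Write $\lambda(q)=q/(1-q)$. Since $F_h=qF_{h1}+(1-q)F_{h0}$, for $q<1$ we have
\begin{equation}\label{eq:step}
F_{h1}(q)=F_h(q)+g_h(q),\qquad F_{h0}(q)=F_h(q)-\lambda(q)\,g_h(q).
\end{equation}

\begin{lemma}\label{lem:fair}
Let $v$ be any valuation and let $0\le q<1$.
\begin{enumerate}
\item[(a)] If Bidder~1 always bids the fair price at rate $q$, and the adversary pays $Y$ in total, then her profit is at least $F(q)-\lambda(q)Y$. Hence $\pi_\sigma^*(v,B)\ge\Pi(v,B)$.
\item[(b)] Suppose the adversary bids the fair price at rate $q$ from history $h$ onward, and his winning bids from then on sum to $Y$. Then the final value of Bidder~1, minus her payments from $h$ onward, is at most $F_h(q)-\lambda(q)Y$.
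\end{enumerate}
\end{lemma}
\begin{proof}
Sum \eqref{eq:step} along the play from $h$, taking $h$ empty in (a). Her final value equals $F_h(q)$, plus the fair prices of the items she wins, minus $\lambda(q)$ times the fair prices of the items she loses. In (a), she pays at most the fair price when she wins, and he pays at least the fair price when she loses. In (b), she pays at least the fair price when she wins.
\end{proof}

Part (b) does not give an upper bound on $\pi^*_\sigma$. Bidder~1 decides which items the adversary wins, so she can make him run out of money or leave much of it unspent.

Submodularity enters only through the following standard facts.

\begin{lemma}\label{lem:submod}
If $v$ is submodular then, on $[0,1]$, each $F_h$ is nondecreasing and concave, and each $g_h$ is nonincreasing.
\end{lemma}
\begin{proof}
The derivative $F_h'$ is a sum of expected marginal values, so it is nonnegative. The derivative $F_h''$ is a sum, over ordered pairs of distinct unsold items $a,a'$, of expectations of $v(T\cup\{a,a'\})-v(T\cup\{a\})-v(T\cup\{a'\})+v(T)\le0$. Finally, $F_{h1}(q)-F_{h0}(q)$ is the expected marginal value of an item with respect to a random set that grows with $q$. So it is nonnegative and nonincreasing, and the same holds for $g_h$.
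\end{proof}

\section{Examples: Large Items and Duplicate Items}\label{s:example}

\noindent\texttt{One Item.} With a single item, the risk-free profit is $1-B$. Suppose the auction is first-price and Bidder~1 bids $p<1$ without knowing $B$. She falls short by $p$ when $B=0$, and by almost $1-p$ when $B$ is just above $p$. So her regret is $\frac12$.\medskip

\noindent\texttt{Two Items.} Let $v$ be additive with item values $\frac23$ and $\frac13$, and let $B=\frac13$. If the large item is sold first, the adversary bids $\frac13$ until he wins, and she earns at most $\frac13$. If the small item is sold first, she bids $\frac16$ on it. If she wins, she earns at least $\frac16+(\frac23-\frac13)=\frac12$. If she loses, he has at most $\frac16$ left, and she earns at least $\frac23-\frac16=\frac12$. So with large items the order matters even to an additive bidder.\medskip

\noindent\texttt{Many Items.} Suppose there are $d$ copies of each of $n$ goods, and she gains $\frac1n$ for each good of which she holds at least one copy. This valuation is submodular, and $F(q)=1-(1-q)^d$. For $0<B\le1$ the supremum in \eqref{eq:Pi} is attained at $1-q=(B/d)^{1/(d+1)}$, which gives
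\[
\Pi(v,B)=1+B-(d+1)\Big(\frac Bd\Big)^{d/(d+1)}.
\]
By the results of the next section, this is her risk-free profit up to $O(1/\sqrt n)$, however the copies are interleaved. At $B=1$ it is $0$ for $d=1$, about $0.11$ for $d=2$, and tends to $1$ as $d$ grows.

\section{Tight Bounds for Submodular Valuation Functions}\label{s:submod}

\subsection{The Submodular Lower Bound}\label{ss:lb}

To use Lemma~\ref{lem:fair}(a), Bidder~1 must know $B$ in order to choose $q$. We now let her compete with many rates at once. She records how far she has fallen behind each of them. She then bids just enough that losing the item would not increase a potential function of these deficits.

\begin{theorem}\label{thm:lb}
Let $v$ be submodular with $\eps$-small items. Bidder~1 has a deterministic strategy, which uses neither the budget nor the order of the future items, that earns at least $\Pi(v,B)-18\sqrt\eps$ against every adversary with any budget $B\ge0$. It never bids more than the current marginal value of an item.
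\end{theorem}
\begin{proof}
Let $N=\lfloor1/\sqrt\eps\rfloor+1$, so that $N\ge2$ and $1/\sqrt\eps\le N\le2/\sqrt\eps$. For $1\le i\le N-1$ choose $q_i\in(0,1)$ with $F(q_i)=i/N$, and put $\lambda_i=\lambda(q_i)$. The $q_i$ are increasing. Since $F$ is concave and $F(0)=0$, the ratios $q_i/i$ are nondecreasing. Hence
\begin{equation}\label{eq:sep}
\lambda_i/i\ \text{ is nondecreasing in } i.
\end{equation}

\noindent\texttt{The Strategy.} At history $h$, let $X$ be the sum of her winning bids so far, and let $Y$ be the sum of her losing bids. Define
\[
D_i=F(q_i)-F_h(q_i)+X-\lambda_iY,\qquad \Phi=\sum_{i=1}^{N-1}\psi(D_i),\qquad \psi(y)=\max\{y,0\}^4 .
\]
Initially $\Phi=0$. Suppose she bids $p$, and write $u_i=p-g_h(q_i)$. By \eqref{eq:step}, a win changes $D_i$ to $D_i+u_i$, and a loss changes it to $D_i-\lambda_iu_i$. She bids the least $p\ge0$ for which
\begin{equation}\label{eq:rule}
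\sum_i\psi(D_i-\lambda_iu_i)\le\Phi .
\end{equation}
By Lemma~\ref{lem:submod}, $u_i$ is nondecreasing in $i$. So \eqref{eq:rule} holds at $p=g_h(q_1)$, where every $u_i\ge0$. The least $p$ therefore exists, and $p\le g_h(q_1)\le g_h(0)$. The rule depends on the future items only as a set, and it does not involve $B$.\medskip

\noindent\texttt{The Growth of the Potential.} A loss does not increase $\Phi$. We show that a win increases it by at most $17^4\eps^2g_h(0)$.

If $p=0$ then every $u_i\le0$, and a win does not increase $\Phi$. So let $p>0$. By continuity, \eqref{eq:rule} holds with equality. Let $j$ be the largest index with $u_j\le0$; it exists because $u_1\le0$. Put
\[
\bar\lambda=\frac{j+\frac12}{j}\,\lambda_j,\qquad \rho_i=\frac{|i-j-\frac12|}{N}\in(0,1).
\]
From \eqref{eq:sep} and $j+\frac12\le N$ we get
\begin{equation}\label{eq:sep2}
\lambda_i\le(1-\rho_i)\bar\lambda\le\frac{\bar\lambda}{1+\rho_i}\quad(i\le j),\qquad\qquad \lambda_i\ge(1+\rho_i)\bar\lambda\quad(i>j).
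\end{equation}
As \eqref{eq:rule} is an equality, the increase in $\Phi$ after a win equals $\sum_i\Delta_i$, where
\[
\Delta_i=\psi(D_i+u_i)-\psi(D_i)+\frac{\psi(D_i-\lambda_iu_i)-\psi(D_i)}{\bar\lambda}.
\]
To bound these terms we use that, for all real $y$ and all $0<\rho\le1$,
\begin{equation}\label{eq:cubic}
\psi'(y+3\eps)-(1+\rho)\psi'(y)\le1728\,\eps^3/\rho^2 .
\end{equation}
It suffices to check this for $y\ge0$. Let $\theta=(1+\rho)^{-1/2}\le1-\rho/4$. Convexity of the cube gives $(y+3\eps)^3\le y^3/\theta^2+27\eps^3/(1-\theta)^2\le(1+\rho)y^3+432\eps^3/\rho^2$. Multiplying by $4$ gives \eqref{eq:cubic}. There are now two cases.
\begin{itemize}
\item $i\le j$. Let $u=-u_i$ and $y=D_i-u$. Then $0\le u\le g_h(q_i)$, so $(1+\lambda_i)u\le\eps$ by \eqref{eq:small}. By convexity of $\psi$ and \eqref{eq:sep2},
\[
\Delta_i\le-u\,\psi'(y)+\frac{\lambda_i}{\bar\lambda}\,u\,\psi'(D_i+\lambda_iu)\le\frac{u}{1+\rho_i}\big(\psi'(y+3\eps)-(1+\rho_i)\psi'(y)\big).
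\]
\item $i>j$. Let $u=u_i$, $\lambda'=(1+\rho_i)\bar\lambda$ and $y=D_i-\lambda'u$. Then $0<u\le p\le g_h(q_j)$ and $\lambda'\le3\lambda_j$, so $(1+\lambda')u\le3\eps$. Also $\psi(D_i-\lambda_iu)\le\psi(y)$ by \eqref{eq:sep2}. Hence
\[
\Delta_i\le u\,\psi'(D_i+u)-\frac{\lambda'}{\bar\lambda}\,u\,\psi'(y)\le u\big(\psi'(y+3\eps)-(1+\rho_i)\psi'(y)\big).
\]
\end{itemize}
In both cases $u\le g_h(0)$, so $\Delta_i\le1728\,\eps^3g_h(0)/\rho_i^2$. Now $\sum_i\rho_i^{-2}\le N^2\sum_{k\in\mathbb Z}(k+\frac12)^{-2}\le10N^2\le40/\eps$, and $1728\cdot40<17^4$. This proves the bound for a win.\medskip

\noindent\texttt{The Profit.} Let $S$ be her final set. The numbers $g_h(0)$, summed over her wins, add up to $v(S)\le1$. So at the end $\Phi\le17^4\eps^2$, and every $D_i\le17\sqrt\eps$. She has paid at most $X$. The adversary has paid at least $Y$, so $Y\le B$. Her profit is therefore at least
\[
v(S)-X=F(q_i)-\lambda_iY-D_i\ge F(q_i)-\lambda_iB-17\sqrt\eps\qquad(1\le i\le N-1).
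\]
The same lower bound holds for $i=0$ with $q_0=\lambda_0=0$, because $p\le g_h(0)$ implies $X\le v(S)$. Given $q\in[0,1)$, take the largest $i$ with $q_i\le q$. Then $\lambda_i\le\lambda(q)$ and $F(q_i)\ge F(q)-1/N\ge F(q)-\sqrt\eps$. The theorem follows.
\end{proof}

\subsection{The Submodular Upper Bound}\label{ss:ub}

We next show that knowing the budget and the order gains her little. We have not tried to optimize the constant.

\begin{theorem}\label{thm:ub}
There is an absolute constant $C$ with the following property. Let $v$ be submodular with $\eps$-small items, let $\sigma$ be any order, and let $0\le B\le1$. Then
\[
\pi^*_\sigma(v,B)\le\Pi(v,B)+C\sqrt\eps .
\]
The adversary can enforce this bound with deterministic bids that depend on the play only through the history $h$.
\end{theorem}
\begin{proof}
We write the adversary's problem as a linear program. We then read each dual solution as a martingale, and bound its objective value with a potential function.\medskip

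\noindent\texttt{The Linear Program.} A \emph{price table} assigns a real number $p_h$ to each history of length less than $m$. For $x\in\{0,1\}^m$, let $X(x)$ be the sum of $p_h$ over all $h$ such that $h1$ is a prefix of $x$. Let $Y(x)$ be the sum over all $h$ such that $h0$ is a prefix of $x$. Consider the program
\begin{equation}\label{eq:lp}
\text{minimize } V\quad\text{subject to}\quad v(S_x)-X(x)\le V\ \text{ and }\ Y(x)\le B\quad\text{for all }x\in\{0,1\}^m .
\end{equation}
We place no sign constraint on the prices.

\begin{claim}\label{clm:lp}
Program \eqref{eq:lp} has an optimal solution with all $p_h\ge0$. The adversary can legally bid these prices, and they hold Bidder~1 to the optimal value.
\end{claim}
\begin{proof}
Let $V_h(b)$ be the value of the same program for the strings that extend $h$, with budget $b$, counting only the prices from $h$ onward. This program is infeasible if $b<0$, since $Y=0$ when Bidder~1 wins every remaining item. For $b\ge0$ we have $V_x(b)=v(S_x)$ at length $m$, and otherwise
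\[
V_h(b)=\inf_{p\le b}\ \max\{V_{h1}(b)-p,\ V_{h0}(b-p)\}.
\]
By backward induction these values are finite. They are values of linear programs, so the infima are attained. Monotonicity of $v$ gives $V_{h0}(b)\le V_{h1}(b)$. Thus $p=0$ yields $V_{h1}(b)$, and every $p<0$ yields more. Choosing minimizers from the root downward gives a nonnegative optimal table.

If the adversary bids this table, then his payments before $h$, plus $p_h$, are at most $Y(x)\le B$ for any $x$ that extends $h0$. So his bids are legal. In a play with outcome $x$, Bidder~1 pays at least $X(x)$.
\end{proof}

The dual of \eqref{eq:lp} has nonnegative variables $\mu(x)$ and $\nu(x)$. Write $\mu(h)$ and $\nu(h)$ for their sums over the strings that extend $h$. The dual is
\[
\text{maximize }\sum_x\mu(x)v(S_x)-B\sum_x\nu(x)\quad\text{subject to}\quad\sum_x\mu(x)=1,\quad \mu(h1)=\nu(h0)\ \text{ for all }|h|<m.
\]
Taking both $\mu$ and $\nu$ uniform, with total mass $1$, is feasible. Mixing with this solution shows that it suffices to bound the objective at strictly positive feasible points.

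Fix such a point. Draw $\xi\in\{0,1\}^m$ with probability proportional to $\mu+\nu$, and let $h_t$ be its prefix of length $t$. Put
\[
Q(h)=\frac{\nu(h)}{\mu(h)+\nu(h)}\in(0,1),\qquad Q_t=Q(h_t).
\]
Since $\nu(h)=\nu(h0)+\nu(h1)$, the sequence $(Q_t)$ is a martingale. The dual constraint gives $\mu(h1)+\nu(h1)=\nu(h)$, that is,
\begin{equation}\label{eq:forecast}
\Pr[\xi_{t+1}=1\mid h_t]=Q_t .
\end{equation}
The dual objective equals
\begin{equation}\label{eq:obj}
\frac{\E[(1-Q_m)\,v(S_\xi)]}{1-Q_0}-\lambda(Q_0)B .
\end{equation}
We will prove that, for an absolute constant $C_0$,
\begin{equation}\label{eq:goal}
\E[(1-Q_m)\,v(S_\xi)]\le(1-Q_0)\big(F(c_0)+6C_0\sqrt\eps\big),\qquad\text{where } c_0=\min\{1,\,Q_0+\tfrac32\sqrt\eps\}.
\end{equation}
If $Q_t$ were constant, the items would be won independently and the left side would be $(1-Q_0)F(Q_0)$. The difficulty is that $Q_t$ may rise after a loss and fall after a win, and a submodular bidder benefits from this.\medskip

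\noindent\texttt{The Potential.} Let $H_h(q)=(1-q)F_h(q)$. By Lemma~\ref{lem:submod}, $H_h''=-2F_h'+(1-q)F_h''\le0$, so $H_h$ is concave on $[0,1]$. By \eqref{eq:step}, for $e\in\{0,1\}$,
\begin{equation}\label{eq:Hstep}
H_{he}(q)=H_h(q)+(e-q)\,g_h(q).
\end{equation}
We follow an average of tangent lines to $H_h$. Let $\phi(y)=30y^2(1-y)^2$. On $[0,1]$ this function has integral $1$ and satisfies
\[
\phi\le2,\qquad(\phi')^2\le120\,\phi,\qquad|\phi'|\le15 .
\]
A \emph{window} is an interval $J=[\alpha,\alpha+L]\subseteq[0,1]$ with $L>0$. For $c\in J$, evaluate $\phi$ and $\phi'$ at $(c-\alpha)/L$, and set
\[
\omega(c)=\frac{\phi}{L},\qquad\kappa(c)=\frac{L\phi^2}{240},\qquad\text{so that}\qquad\kappa'(c)=\frac{\phi\,\phi'}{120}.
\]
Thus $\omega$ is a probability density on $J$, and $\kappa$ vanishes at both ends of $J$. For a polynomial $H$ define
\[
T_c(H,q)=H(c)+(q-c)H'(c),\qquad U_J(H,q)=\int_J\big(\omega(c)\,T_c(H,q)-\kappa(c)\,H''(c)\big)\,dc .
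\]
The potential $U_J(H,q)$ is linear in $H$ and affine in $q$. If $H$ is affine then $U_J(H,q)=H(q)$.

We need three claims. The first will let us move the window toward $Q_t$ at no cost.

\begin{claim}\label{clm:move}
Let $H$ be concave on $[0,1]$, and let $q$ be at distance at least $L/2$ from $J$. Let $c_1$ be the endpoint of $J$ nearer to $q$, and let $c_2$ be the other. Then $T_{c_1}(H,q)\le U_J(H,q)\le T_{c_2}(H,q)$.
\end{claim}
\begin{proof}
By symmetry let $q$ lie to the right of $J$. On $J$ we have $\frac{\partial}{\partial c}T_c(H,q)=(q-c)H''(c)\le0$. Together with $-\kappa H''\ge0$, this gives the first inequality. For the second, let $\Omega(c)=\int_c^{\alpha+L}\omega$. Integration by parts gives
\[
U_J(H,q)-T_\alpha(H,q)=\int_J\big((q-c)\,\Omega(c)-\kappa(c)\big)H''(c)\,dc .
\]
Since $|\kappa'|\le L\omega/8$, we have $\kappa\le L\Omega/8\le(q-c)\Omega$. So the integral is nonpositive.
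\end{proof}

The second claim bounds the gain in one step. For $|h|<m$ define
\[
s(h)=Q(h)\big(1-Q(h)\big),\qquad d(h)=|Q(h1)-Q(h0)|,\qquad z(h)=s(h)\,d(h).
\]

\begin{claim}\label{clm:drift}
For every window $J=[\alpha,\alpha+L]$ and every $t<m$, with $z=z(h_t)$,
\[
\E\big[U_J(H_{h_{t+1}},Q_{t+1})\mid h_t\big]-U_J(H_{h_t},Q_t)\le\frac{120\,\eps\,(1-\alpha)}{L}\,\min\Big\{\frac{z^2}{L^2},\,z\Big\}.
\]
\end{claim}
\begin{proof}
Condition on $h_t=h$. Write $q=Q_t$, $\tilde q=Q_{t+1}$, $e=\xi_{t+1}$ and $g=g_h$. By \eqref{eq:forecast} and the martingale property, $e$ and $\tilde q$ both have mean $q$. Their covariance $\gamma$ satisfies $|\gamma|=z$. Let $G(c)=(e-c)g(c)$. Since $U_J$ is linear in its first argument and affine in its second, \eqref{eq:Hstep} shows that the left side equals $\E\,U_J(G,\tilde q)$.

We have $T_c(G,\tilde q)=(e-\tilde q)g(c)+(\tilde q-c)(e-c)g'(c)$. Therefore
\[
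\E\,T_c(G,\tilde q)=\big((q-c)^2+\gamma\big)g'(c).
\]
Also $\E\,G''(c)=(q-c)g''(c)-2g'(c)$. Integration by parts gives
\[
-\int_J\kappa\;\E\,G''\,dc=\int_J\big(\kappa+(q-c)\kappa'\big)g'\,dc .
\]
As $g'\le0$, it follows that
\[
\E\,U_J(G,\tilde q)\le\int_J|g'|\,\Big(z\,\omega-\big[(q-c)^2\omega+(q-c)\kappa'+\kappa\big]\Big)\,dc .
\]
Completing the square, the expression in square brackets equals
\[
\frac\phi L\Big(q-c+\frac{L\phi'}{240}\Big)^2+\frac{L\phi}{240}\Big(\phi-\frac{(\phi')^2}{240}\Big)\ \ge\ \frac{L\phi^2}{480}.
\]
So the factor that multiplies $|g'|$ is at most
\[
\frac{z\phi}{L}-\frac{L\phi^2}{480}\le\min\Big\{\frac{120z^2}{L^3},\ \frac{2z}{L}\Big\}.
\]
Finally, $\int_J|g'|\le g(\alpha)\le(1-\alpha)\eps$ by \eqref{eq:small}.
\end{proof}

The third claim sums these gains over the time that $Q_t$ stays in an interval. Some care is needed because, near $0$ or $1$, the martingale can make rare jumps that are much longer than the interval.

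\begin{claim}\label{clm:phase}
Let $P\subseteq[0,1]$ be an interval of length at most $\ell$. Condition on a history $h_{t_0}$ with $Q_{t_0}\in P$. Let $t_1$ be the first later time at which $Q_t\notin P$, or $m$ if there is none. Then
\[
\E\sum_{t_0\le t<t_1}\min\Big\{\frac{z(h_t)^2}{\ell^2},\ z(h_t)\Big\}\le18 .
\]
\end{claim}
\begin{proof}
We drop the argument $h_t$ from $s$, $d$ and $z$. All sums run over $t_0\le t<t_1$. Given $h_t$, the increment $Q_{t+1}-Q_t$ equals $\pm d\,(\xi_{t+1}-Q_t)$. So its variance is $sd^2$, and its mean absolute value is $2sd\le2s$.

Call a step \emph{long} if $d>\ell$, and \emph{short} otherwise. At a long step, at least one of the two outcomes lies outside $P$, and each outcome has probability at least $s$. The process leaves $P$ at most once by time $t_1$. Hence
\begin{equation}\label{eq:long}
\E\sum_{\text{long}}z\le\E\sum_{\text{long}}s\le1 .
\end{equation}

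Let $W_t=\min\{(Q_t-Q_{t_0})^2,\,4\ell^2\}$. This is a $4\ell$-Lipschitz function of $Q_t$, and $W_t\le\ell^2$ for $t_0\le t<t_1$. At a short step the cap has no effect, so $W$ rises by $sd^2$ in expectation. At a long step it falls, in expectation, by at most $\min\{\ell^2,8\ell s\}\le8\ell\min\{\ell,s\}$. Therefore
\[
\E\sum_{\text{short}}sd^2\le4\ell^2+8\ell\;\E\sum_{\text{long}}\min\{\ell,s\}.
\]
Let $\hat s=\sup_{q\in P}q(1-q)\le\frac14$. At every step $s\le\hat s\le s+\ell$. So $z^2\le\hat s\,sd^2$ and $\hat s\min\{\ell,s\}\le2\ell s$. Multiply the last display by $\hat s$ and use \eqref{eq:long}. This gives $\E\sum_{\text{short}}z^2\le\ell^2+16\ell^2$. Adding the bound \eqref{eq:long} for the long steps proves the claim.
\end{proof}

\noindent\texttt{Doubling the Window.} We can now prove \eqref{eq:goal}. If $c_0=1$, it holds because $v\le1=F(1)$ and $\E\,Q_m=Q_0$. So let $c_0<1$.

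Put $L_k=2^k\sqrt\eps$. We construct random windows $J_k=[\alpha_k,\alpha_k+L_k]$, starting with $J_0=[Q_0+\frac12L_0,\ c_0]$. Let $P_k$ be the set of points of $[0,1]$ at distance less than $3L_k$ from $J_k$. We keep the window $J_k$ while $Q_t\in P_k$. As soon as $Q_t\notin P_k$, we replace $J_k$ by the adjacent interval $J_{k+1}$ of length $2L_k$ on the side of $Q_t$. If also $Q_t\notin P_{k+1}$, we repeat at once. Each new window lies between the old one and $Q_t$. So it is contained in $[0,1]$, and the number of windows is bounded.

We follow the value of $U_J(H_{h_t},Q_t)$, where $J$ is the current window.
\begin{itemize}
\item At the start, Claim~\ref{clm:move} shows that it is at most
\[
T_{c_0}(H_\emptyset,Q_0)=(1-Q_0)F(c_0)-(c_0-Q_0)(1-c_0)F'(c_0)\le(1-Q_0)F(c_0).
\]
\item At the end, $H_\xi$ is affine, so it equals $(1-Q_m)v(S_\xi)$.
\item A replacement does not increase it. Indeed, $Q_t$ is at distance at least $3L_k$ from $J_k$, and at least $L_k=L_{k+1}/2$ from $J_{k+1}$. The common endpoint $c$ is the near end of $J_k$ and the far end of $J_{k+1}$. So $U_{J_{k+1}}\le T_c\le U_{J_k}$ by Claim~\ref{clm:move}.
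\item Condition on the history at which $J_k$ is created, and apply Claims~\ref{clm:drift} and~\ref{clm:phase} with $\ell=7L_k$. The expected increase while $J_k$ is current is at most $C_0\,\eps\,(1-\alpha_k)/L_k$, where $C_0=120\cdot49\cdot18$.
\end{itemize}
It remains to sum over $k$. We have $\alpha_0\ge Q_0$. At a replacement, $\alpha_{k+1}\ge\alpha_k-L_{k+1}$ and $\alpha_{k+1}\ge\min\{\alpha_k,Q_t\}$. So, whenever $J_k$ is created,
\[
1-\alpha_k\le1-Q_0+2L_k\qquad\text{and}\qquad L_k\le1-\alpha_k\le\max_t\,(1-Q_t).
\]
By the maximal inequality for the nonnegative martingale $1-Q_t$, the window $J_k$ is created with probability at most $\min\{1,(1-Q_0)/L_k\}$. The total expected increase is therefore at most
\[
\sum_{k\ge0}C_0\,\eps\,\frac{1-Q_0+2L_k}{L_k}\,\min\Big\{1,\frac{1-Q_0}{L_k}\Big\}\le\sum_{k\ge0}\frac{3C_0\,\eps\,(1-Q_0)}{L_k}=6C_0\sqrt\eps\,(1-Q_0).
\]
This proves \eqref{eq:goal}.\medskip

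\noindent\texttt{Conclusion.} Let $\eta=\frac32\sqrt\eps$. The program \eqref{eq:lp} has value at most $1$, and $\Pi\ge0$. So, taking $C\ge6$, we may assume that $\eta\le\frac14$. If $Q_0\ge\frac14$, concavity gives $F(c_0)\le F(Q_0)\,c_0/Q_0\le F(Q_0)+4\eta$. If $Q_0<\frac14$, then $c_0\le\frac12$, and so $\lambda(c_0)-\lambda(Q_0)\le4\eta$. As $B\le1$, in both cases
\[
F(c_0)-\lambda(Q_0)B\le\Pi(v,B)+4\eta .
\]
By \eqref{eq:goal}, the dual objective \eqref{eq:obj} is at most $\Pi(v,B)+(6+6C_0)\sqrt\eps$. Strong duality and Claim~\ref{clm:lp} complete the proof of Theorem~\ref{thm:ub}.
\end{proof}

Lemma~\ref{lem:fair}(a) and the two theorems give our main result.

\begin{corollary}\label{cor:main}
Let $v$ be submodular with $\eps$-small items. For all orders $\sigma,\tau$ and all $0\le B\le1$,
\[
0\le\pi^*_\sigma(v,B)-\Pi(v,B)\le C\sqrt\eps,\qquad|\pi^*_\sigma(v,B)-\pi^*_\tau(v,B)|\le C\sqrt\eps,\qquad\Reg_\sigma(v)\le(C+18)\sqrt\eps .
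\]
\end{corollary}

\subsection{The Square Root is Necessary}\label{ss:tight}

Our lower bounds on regret rest on one observation. Against a fixed strategy, the adversary may choose his budget after seeing how the play turns out.

\begin{lemma}\label{lem:hidden}
Fix an order $\sigma$ and a strategy $\bb$. Consider a play in which the adversary bids at most $1/m$ on every item, and his winning bids sum to $Y$. This play is legal for the budget $B=\min\{1,Y+1/m\}$. In particular, if the items are $\frac2m$-small, there is a $B\in[0,1]$ with
\[
\pi_\sigma(\bb,B)\le F(\tfrac12)-B+\tfrac1m .
\]
\end{lemma}
\begin{proof}
At any time, his past payments plus his current bid are at most $1$, and also at most $Y+1/m$. For the second statement, let him bid the fair prices at rate $\frac12$. These are at most $1/m$ by \eqref{eq:small}. By Lemma~\ref{lem:fair}(b) her profit is at most $F(\frac12)-Y$, and $Y\ge B-1/m$.
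\end{proof}

\begin{theorem}\label{thm:tight}
For every $n\ge16$ there are submodular valuations $r_n$ and $v$, both with $\frac1n$-small items, such that
\begin{enumerate}
\item[(a)] $\Reg_\sigma(r_n)\ge\frac1{8\sqrt n}$ for every order $\sigma$;
\item[(b)] $\pi^*_\sigma(v,\frac13)-\pi^*_\tau(v,\frac13)\ge\frac1{16\sqrt n}$ for some orders $\sigma$ and $\tau$. Hence also $\pi^*_\sigma(v,\frac13)-\Pi(v,\frac13)\ge\frac1{16\sqrt n}$.
\end{enumerate}
\end{theorem}
\begin{proof}
On $2n$ items let $r_n(S)=\min\{|S|,n\}/n$. By the formula for the mean absolute deviation of a binomial variable, this valuation has $F(\frac12)=1-\delta_n$, where $\delta_n=\frac12\binom{2n}{n}4^{-n}$. We have $\delta_n\ge\frac1{4\sqrt n}$ and $\delta_n\to0$.

If Bidder~1 knows $B$, she can bid $B/n$ until she holds $n$ items, and then bid $0$. The adversary can beat the bid $B/n$ at most $n$ times. So she does obtain $n$ items, and
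\begin{equation}\label{eq:rank}
\pi^*_\sigma(r_n,B)\ge1-B .
\end{equation}
By Lemma~\ref{lem:hidden}, $\Reg_\sigma(r_n)\ge\delta_n-\frac1{2n}\ge\frac1{8\sqrt n}$. This proves (a).

For (b), take $n'\ge n$ and disjoint sets $A$ and $A'$ of sizes $2n$ and $2n'$. Let
\[
v(S)=\tfrac13\,r_n(S\cap A)+\tfrac23\,r_{n'}(S\cap A'),\qquad B=\tfrac13 .
\]
We apply our earlier results to each summand, scaling values and budgets together.\medskip

\noindent\texttt{Order $\sigma$: first $A'$, then $A$.} On $A'$ she bids the fair prices at rate $\frac12$. If the adversary pays $Y$ there, she earns at least $\frac23(1-\delta_{n'})-Y$. On $A$ the strategy behind \eqref{eq:rank} earns at least $\frac13-(\frac13-Y)=Y$. Her total is at least $\frac23-\delta_{n'}$.\medskip

\noindent\texttt{Order $\tau$: first $A$, then $A'$.} On $A$ the adversary bids the fair prices at rate $\frac12$. He can afford them, as each is at most $\frac1{6n}$. If his winning bids sum to $Y$, she earns at most $\frac13(1-\delta_n)-Y$ there, and he has at least $b=\frac13-Y$ left. The valuation $r_{n'}$ has $F(q)\le\min\{2q,1\}$. For $\beta\le\frac12$, the function $\min\{2q,1\}-\beta\lambda(q)$ is maximized at $q=\frac12$, so $\Pi(r_{n'},\beta)\le1-\beta$. By Theorem~\ref{thm:ub} with budget $\beta=\frac32b$, he can hold her to $\frac23-b+C/\sqrt{n'}$ on $A'$. Her total is at most $\frac23-\frac13\delta_n+C/\sqrt{n'}$.\medskip

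For large $n'$ the two totals differ by at least $\delta_n/4$. The last statement follows from $\pi^*_\tau\ge\Pi$.
\end{proof}

\section{Bounds for XOS and Subadditive Valuation Functions}\label{s:beyond}

\subsection{XOS Valuations}

An XOS bidder with small items does not need to know $B$ to obtain the guarantee of her class.

\begin{corollary}\label{cor:xos}
Let $v$ be XOS with $\eps$-small items. One strategy, which uses neither the budget nor the order of the future items, earns at least $(1-\sqrt B)^2-18\sqrt\eps$ for every $B\in[0,1]$.
\end{corollary}
\begin{proof}
As in~\cite{NRV}, choose an additive valuation $\hat v\le v$ with $\hat v(I)=1$. Its items are $\eps$-small, and $\Pi(\hat v,B)=\sup_q(q-\lambda(q)B)=(1-\sqrt B)^2$. Apply Theorem~\ref{thm:lb} to $\hat v$.
\end{proof}

However, every upper bound in Corollary~\ref{cor:main} fails for XOS valuations. The reason is that an XOS bidder can make the adversary spend money on one bundle, and then switch to another that is still unsold.

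\begin{theorem}\label{thm:xos}
Let $A$ and $A'$ be disjoint sets of $n$ items, and let $v(S)=\frac1n\max\{|S\cap A|,|S\cap A'|\}$. This valuation is XOS with $\frac1n$-small items. Let $\sigma$ sell $A$ before $A'$, and let $\tau$ alternate between $A$ and $A'$. Then
\[
\pi^*_\sigma(v,\tfrac14)\ge\frac14+\frac1{50},\qquad\pi^*_\tau(v,\tfrac14)\le\frac14+\frac{C+1}{\sqrt n},\qquad\Reg_\sigma(v)\ge\frac1{50}-\frac1{\sqrt n}.
\]
\end{theorem}
\begin{proof}
\texttt{The Order $\sigma$.} We show that
\begin{equation}\label{eq:line}
\pi^*_\sigma(v,B)\ge\tfrac12-B+\tfrac1{50}\qquad\text{for all }B\in[0,1].
\end{equation}
By Lemma~\ref{lem:fair}(a), bidding on either set alone secures $(1-\sqrt b)^2$ against a budget $b\le1$. If $B\le\frac4{25}$ this suffices, because $(1-\sqrt B)^2=\frac12-B+2(\frac12-\sqrt B)^2$.

If $B>\frac4{25}$, she bids $\frac1{2n}$ on each item of $A$. Suppose she wins a fraction $y$ of them. Then the adversary has at most $b=B-\frac{1-y}2$ left, where $0\le b\le1$, and she has paid at most $\frac y2=\frac12-B+b$. If $b\ge\frac1{50}$, she bids $0$ from then on and earns at least $\frac y2$, which gives \eqref{eq:line}. Otherwise she bids on $A'$ against the budget $b$, and earns at least
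\[
(1-\sqrt b)^2-\tfrac y2=\tfrac12-B+2(B-\sqrt b).
\]
Here $B-\sqrt b>\frac4{25}-\frac1{\sqrt{50}}>\frac1{100}$. So \eqref{eq:line} holds in all cases.

The first inequality of the theorem is \eqref{eq:line} at $B=\frac14$. For the third, let $Z$ and $Z'$ be independent $\mathrm{Bin}(n,\frac12)$ variables. Then $F(\frac12)=\frac12+\frac1{2n}\E|Z-Z'|\le\frac12+\frac1{2\sqrt n}$. Now compare \eqref{eq:line} with Lemma~\ref{lem:hidden}.\medskip

\noindent\texttt{The Order $\tau$.} The items arrive in $n$ pairs. Before pair $t$, the adversary gives weight $w_t\in[0,1]$ to its item from $A$, and weight $1-w_t$ to its item from $A'$. Let $y_t\in[0,1]$ be the total weight of the items in this pair that Bidder~1 wins. He chooses $w_t$ from the outcomes of the earlier pairs by the exponential weights rule. For two experts with gains in $[0,1]$, this rule has regret at most $\sqrt{(n/2)\ln2}$ over $n$ rounds~\cite[Theorem~2.2]{CL}. So her final set $S$ always satisfies
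\[
v(S)\le\frac1n\sum_ty_t+\frac1{\sqrt n}.
\]
Now take the price table $(p_h)$ of Theorem~\ref{thm:ub} for the additive valuation with $n$ items of value $\frac1n$, and budget $\frac14$. Let $\bar p_t$ be the expectation of $p_h$ over strings $h$ of length $t-1$ whose bits are independent with means $y_1,\dots,y_{t-1}$. The adversary bids $w_t\bar p_t$ and $(1-w_t)\bar p_t$ on the two items of pair $t$.

Fix any outcome of the auction, and with it the numbers $y_t$. Average the constraints of \eqref{eq:lp} over independent bits with means $y_1,\dots,y_n$. This gives
\[
\frac1n\sum_ty_t-\sum_ty_t\bar p_t\le\frac14+\frac C{\sqrt n},\qquad\sum_t(1-y_t)\bar p_t\le\frac14 .
\]
The second inequality bounds the sum of his winning bids for every outcome, so his bids are legal. She pays at least $\sum_ty_t\bar p_t$, so the first inequality gives the bound on $\pi^*_\tau$.
\end{proof}

\subsection{Subadditive Valuations with Identical Items}

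For subadditive valuations even the analogue of Corollary~\ref{cor:xos} fails. The first two lines in the definition of $t^*(B)$ are $\frac12-B$ and $\frac13-\frac B2$. We show that no single strategy can secure both. In our example the fair price at rate $\frac12$ exceeds the fair price at rate $\frac13$, which Lemma~\ref{lem:submod} rules out for submodular valuations. The adversary begins by bidding between the two.

\begin{theorem}\label{thm:subadd}
For every $m$ divisible by $12$, there is a subadditive valuation on $m$ identical $\frac3{2m}$-small items with the following properties. If Bidder~1 knows $B$, she can secure $\max\{\frac12-B,\frac13-\frac B2\}$. But for every strategy $\bb$ there is a $B\in[0,1]$ with
\[
\pi_\sigma(\bb,B)\le\max\Big\{\frac12-B,\ \frac13-\frac B2\Big\}-\frac1{224}+\frac2{\sqrt m}.
\]
\end{theorem}
\begin{proof}
Let $f$ be the continuous function on $[0,1]$ with $f(0)=0$ that has slope $\frac32$ on $[0,\frac4{18}]$, $[\frac7{18},\frac{11}{18}]$ and $[\frac{14}{18},1]$, and slope $0$ elsewhere. Then $f(\frac13)=\frac13$, $f(\frac12)=\frac12$ and $f(1)=1$. The slope has period $\frac7{18}$ and is nonincreasing within each period. So, among intervals of a given length, $f$ gains the most on the one that starts at $0$. Hence $v(S)=f(|S|/m)$ is subadditive.

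If she knows $B$, she can bid $2B/m$ until she holds $m/2$ items, or bid $3B/(2m)$ until she holds $m/3$ items. As in~\cite{NRV}, the adversary cannot afford to stop her. These strategies earn $\frac12-B$ and $\frac13-\frac B2$ respectively.

Now fix $\bb$. On each of the first $m/12$ items the adversary bids $p=\frac3{8m}$. Suppose she wins $n_1$ of them and loses $n_0$, and let $h$ be the resulting history. The function $f$ is $\frac32$-Lipschitz, and a binomial variable with at most $m$ trials has standard deviation at most $\sqrt m/2$. So, with $\eta=\frac3{4\sqrt m}$,
\[
F_h(q)\le f\Big(\frac{n_1}m+\frac{11q}{12}\Big)+\eta .
\]
For $q=\frac13$ the argument of $f$ lies in $[\frac{11}{36},\frac7{18}]$, where $f=\frac13$. For $q=\frac12$ it equals $\frac12+\frac{n_1-n_0}{2m}$, which lies in $[\frac7{18},\frac{11}{18}]$. Thus
\[
F_h(\tfrac13)\le\tfrac13+\eta,\qquad F_h(\tfrac12)\le\tfrac12+2p(n_1-n_0)+\eta .
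\]
From $h$ onward, the adversary bids the fair prices at a rate $q\in\{\frac13,\frac12\}$ that we choose below. By \eqref{eq:small}, all his bids are at most $1/m$. Let $Y$ be the sum of his winning bids over the whole auction. By Lemma~\ref{lem:fair}(b), her profit is at most $F_h(q)-pn_1-\lambda(q)(Y-pn_0)$. This is at most
\[
\tfrac13-\tfrac Y2+p\big(\tfrac{n_0}2-n_1\big)+\eta\quad\text{if }q=\tfrac13,\qquad\qquad\tfrac12-Y+p(n_1-n_0)+\eta\quad\text{if }q=\tfrac12 .
\]
We have $4(\frac{n_0}2-n_1)+3(n_1-n_0)=-\frac m{12}$. So one of $\frac{n_0}2-n_1$ and $n_1-n_0$ is at most $-\frac m{84}$. The adversary chooses the corresponding rate, which makes the term involving $p$ at most $-\frac1{224}$. By Lemma~\ref{lem:hidden}, the play is legal for $B=\min\{1,Y+1/m\}$. Since $Y\ge B-\frac1m$ and $\eta+\frac1m\le\frac2{\sqrt m}$, the theorem follows.
\end{proof}

\end{document}
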